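\documentclass[twoside]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ESS}{\textsc{ess}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of iterating the ensemble Kalman particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ensemble Kalman particle filter gives a fraction $\gamma$ of the likelihood to an ensemble Kalman update and the rest to a particle update. Frei and K\"unsch suggested alternating the two in $L$ small steps. They expected a smaller variance, and conjectured that for $\gamma\to0$ diversity is retained with $L$ proportional to the dimension $q$. We show that if the covariances follow the Kalman recursion, every schedule has the large-ensemble limit of a single update with one parameter per observation. We then find the exact exponential rate of the ensemble size needed to reach the limit. Here we assume a fully observed state with independent sub-Gaussian components, bounded and consistent covariance estimates, balanced negatively correlated resampling, and $\log L=o(q)$. Below this rate, the mean squared residual is too large by a constant per component. For a Gaussian forecast with covariance $pI$ and unit observation noise, the single update has the smallest rate for given $\gamma$, and many equal steps multiply it by at least $(1+\gamma p)^2$. For $\gamma\to0$ in this model, $O(q)$ steps keep the effective sample size close to the ensemble size, but the rate is no better than that of the plain particle filter.
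\end{abstract}
\maketitle

\section{Introduction}
The update step of a Monte Carlo filter has to turn a sample of size $N$ from the forecast distribution into a sample from the posterior. The particle filter does so consistently, but typically needs $N$ to be exponential in the dimension $q$ \citep{snyder08}. The ensemble Kalman filter works with small samples, but is biased for non-Gaussian forecasts. The ensemble Kalman particle filter of \citet{frei13} connects the two by a parameter $\gamma\in[0,1]$, the share of the likelihood which is treated by the Kalman update. Related splittings were proposed by \citet{chustagulprom16} and \citet{grooms21}.

In their final section, \citet{frei13} propose to improve the method by alternating $L$ Kalman steps and $L$ particle steps, each with a small power of the likelihood. They expect the variance to decrease with $L$. For a total Kalman share tending to zero, they conjecture that $L=O(q)$ steps retain the diversity of the sample. The motivation is the stability theorem of \citet{beskos14} for tempering with well mixing Markov moves.

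In this article we determine what the iteration can achieve. When the covariances are propagated by the Kalman recursion, the $L$ steps compose to a single update with a smaller Kalman share. Our main result is a sharp threshold for the ensemble size. It assumes a fully observed state with independent sub-Gaussian components, bounded and consistent covariance estimates, balanced negatively correlated resampling, and $\log L=o(q)$. The ensemble is then close to its large-$N$ limit if $\log N$ exceeds an explicit relative entropy $J$ by a multiple of $q$. If $\log N$ falls short of $J$ by a multiple of $q$, the ensemble has an error of order one per component. For isotropic Gaussian forecasts and given $\gamma$, the original single update minimizes $J$. In the same model, the conjecture is true if diversity means effective sample size, but false if it means that a subexponential ensemble approximates the posterior.

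For one importance sampling step, the relative entropy threshold is due to \citet{chatterjee18}; see \citet{morzfeld17} for the collapse of weights with ensemble Kalman proposals. These results do not cover repeated resampling. Each Kalman step injects fresh noise, and many rounds of selection on this noise might carry the particles to places which no forecast member reaches. Recent lower bounds for sequential Monte Carlo, such as those of \citet{golowich26} and \citet{zhu26}, concern the dependence on the number of steps rather than the exponential rate in the dimension.

The closest work in method is on branching populations, where a path is populated only if its expected number of followers stays large at all times \citep{berestycki15,champagnat26}. We borrow this principle and the use of first and second moments. Those models have no competition, whereas resampling couples all particles through a random normalizing constant, which is unknown below the threshold. We deal with it by a union bound and convex duality. The resulting recursion resembles that of the generalized random energy model \citep{derrida85}.

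Section~\ref{sec:setting} defines the algorithm. Section~\ref{sec:single} contains the reduction to a single update, and characterizes the forecasts for which the update is consistent. The threshold is stated in Section~\ref{sec:threshold} and evaluated for Gaussian forecasts in Section~\ref{sec:gauss}. Section~\ref{sec:outlook} lists what remains open. The longer proofs are collected in the appendix.

\section{Setting, notation and the iterated update}\label{sec:setting}
We consider one update. The forecast sample $(x_{0,j})_{j\le N}$ is iid from a distribution $\pi^p$ on $\R^q$, and the observation $y\in\R^r$ is fixed. We choose coordinates in which the observation noise is standard normal. The likelihood is then $\ell(x)=\exp(-|y-Hx|^2/2)$, and the posterior is $\pi^u\propto\ell\,\pi^p$. We write $\pi h=\int h\,d\pi$, and $\|\cdot\|$ is the operator norm.

Let $K(P)=PH^\top(HPH^\top+I)^{-1}$. The ensemble Kalman update for $\ell^\gamma$ moves each particle by the Markov kernel
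\[
M_{\gamma,P}(x,\cdot)=\N\big(x+K(\gamma P)(y-Hx),\ \gamma^{-1}K(\gamma P)K(\gamma P)^\top\big),
\]
which is the identity for $\gamma=0$. A \emph{schedule} consists of nonrandom $\gamma_k,\delta_k\ge0$ with $\sum_{k=1}^L(\gamma_k+\delta_k)=1$. From now on $\gamma=\sum_k\gamma_k$. Step $k$ of the iterated filter is as follows.
\begin{enumerate}
\item Choose a positive semidefinite matrix $\hat P_k$, which may depend on the past, and put $\hat T_k(x,d\tilde x)=M_{\gamma_k,\hat P_k}(x,d\tilde x)\,\ell(\tilde x)^{\delta_k}$.
\item Compute normalized weights $\alpha_{k,j}\propto\hat T_k1(x_{k-1,j})$, and make $N_j$ copies of $x_{k-1,j}$, where $\sum_jN_j=N$.
\item Move the copies independently by the Gaussian kernel $\hat T_k(x,\cdot)/\hat T_k1(x)$ to obtain $(x_{k,j})_{j\le N}$.
\end{enumerate}
For $L=1$ this is Algorithm~1 of \citet{frei13}. We assume that, conditionally on the past,
\begin{equation}\label{eq:res}
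\E N_j=N\alpha_{k,j},\qquad |N_j-N\alpha_{k,j}|<1,\qquad \mathrm{Cov}(N_i,N_j)\le0\quad(i\ne j).
\end{equation}
The second property is called balance. The SSP scheme of \citet{gerber19} has all three properties.

The effective sample size is $\ESS_k=1/\sum_j\alpha_{k,j}^2$. We denote the empirical distribution after step $k$ by $\eta^N_k$, and put
\[
Z^N_k=\prod_{i=1}^k\eta^N_{i-1}(\hat T_i1).
\]
For nonrandom matrices $P_k$ we write $T_k$ instead of $\hat T_k$, and define
\[
Z_k=\pi^pT_1\cdots T_k1,\qquad \eta_k=\pi^pT_1\cdots T_k/Z_k .
\]
With these matrices, $\eta_L$ is the limit of $\eta^N_L$ as $N\to\infty$ for fixed $q$ and $L$; see \citet{delmoral04} for such Feynman--Kac models.

\section{Reduction to a single update}\label{sec:single}
\subsection{Composition of the steps}
Let $P$ be a covariance matrix such that $S=HPH^\top$ is invertible. After rotating the observations, $S=\mathrm{diag}(s_1,\dots,s_r)$. Put $t_k=\sum_{i\le k}(\gamma_i+\delta_i)$. The \emph{Kalman recursion} started at $P$ is
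\[
P_k=\big(I-K(t_{k-1}P)H\big)P .
\]
For a Gaussian forecast with covariance $P$, this is the exact covariance before step $k$. Let $\mathcal K=\bigcup_k[t_{k-1},t_{k-1}+\gamma_k]$ be the part of $[0,1]$ which is spent in Kalman steps.

\begin{theorem}\label{thm:reduce}
Let $\hat P_k=P_k$ follow the Kalman recursion, and define $\gamma^*_i$ by
\begin{equation}\label{eq:gstar}
\frac{\gamma_i^*}{1+s_i\gamma_i^*}=\int_{\mathcal K}\frac{dt}{(1+s_it)^2}.
\end{equation}
Let $T_*$ be the kernel of the single update which gives the share $\gamma^*_i$ of the $i$th observation to its Kalman part. Then $T_1\cdots T_L=c\,T_*$ for a constant $c>0$, and for every $N$ and bounded $h$,
\begin{equation}\label{eq:RB}
\E\big[Z^N_L\,\eta^N_Lh\ \big|\ (x_{0,j})\big]=\frac cN\sum_{j=1}^NT_*h(x_{0,j}).
\end{equation}
Moreover $\gamma^*_i\le\gamma$, with equality only if $\mathcal K=[0,\gamma]$ up to a null set.
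\end{theorem}

No assumption on $\pi^p$ is needed, and $P$ may be estimated from the forecast sample. Up to normalization, the right side of \eqref{eq:RB} is the integral of $h$ under the Gaussian mixture of a single update. That mixture is therefore a Rao--Blackwellization of the iterated filter. If $S$ is a multiple of the identity, all $\gamma_i^*$ are equal, and $T_*$ is an ordinary ensemble Kalman particle update.

\subsection{The forecasts for which the update is consistent}
Theorem~1 of \citet{frei13} gives consistency for Gaussian forecasts. The next result shows exactly how far the class of forecasts can be enlarged.

\begin{theorem}\label{thm:deny}
Let $\pi^p$ have covariance $P$, with $S$ invertible, and let $P_k$ follow the Kalman recursion. Fix one observation $y$ and one schedule with $\gamma>0$. Then $\eta_L=\pi^u$ if and only if, under $\pi^p$, the vector $Hx$ is Gaussian and independent of $x-PH^\top S^{-1}Hx$.
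\end{theorem}

\citet{jorgensen25} characterize the joint laws for which the ensemble Kalman update is exact at almost every $y$. Theorem~\ref{thm:deny} is confined to linear Gaussian observations, but needs only one value of $y$ and an arbitrarily small Kalman share.

\section{The ensemble size in high dimensions}\label{sec:threshold}
In this section $H=I$, and $b\ge1$ is a constant.

\subsection{Behaviour of the weights}
Small steps make the weights almost uniform, for a reason which has nothing to do with accuracy.

\begin{lemma}\label{lem:weights}
Suppose that $\|\hat P_k\|\le b$ for all $k$ and that the resampling is unbiased and balanced. For every schedule and every $\pi^p$ with finite second moments, $\Xi=\sum_k\log(N\max_j\alpha_{k,j})$ satisfies
\[
\E\,\Xi\le C_b\big\{(q+\pi^p|x-y|^2)\log(N+1)\big\}^{1/2},
\]
where $C_b$ depends only on $b$.
\end{lemma}

Since $\sum_k\log(N/\ESS_k)\le\Xi$, most steps have $\ESS_k\approx N$ once $L$ is much larger than the right side. But $\Xi$ also bounds the total logarithmic advantage that resampling gives to any line of descent. The bound does not grow with $L$.

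\subsection{The threshold}
We let $q\to\infty$. The quantities $\pi^p,y,N,L$ and the schedule may all depend on $q$. We assume the following.
\begin{itemize}
\item[(A1)] The components of $x$ are independent under $\pi^p$, and $\sum_ia_i^2\le bq$, where $a_i=1+\log\E\exp\{(x_i-y_i)^2/b\}$.
\item[(A2)] With probability tending to one, $\max_k\|\hat P_k\|\le b$. There are nonrandom diagonal matrices $0\le P_k\le bI$ such that $\sum_k\gamma_k\|\hat P_k-P_k\|\to0$ in probability.
\item[(A3)] $\log L=o(q)$ and $q^{-1}\log N\to\rho\in[0,\infty)$.
\end{itemize}
Condition (A1) holds for some $b$ if the $x_i$ are uniformly sub-Gaussian and $\sum_iy_i^4=O(q)$. If also $N/\log q\to\infty$, then (A2) holds for the Kalman recursion started at the diagonal of the sample covariance. In general, the $P_k$ need not follow that recursion. If $\gamma\to0$, then (A2) requires only boundedness.

Let $\nu_k$ be the distribution of the ancestor at step $k$ of a final particle in an infinite ensemble, that is
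\[
\nu_k(dx)\propto T_{k+1}\cdots T_L1(x)\,\eta_k(dx).
\]
With $\KL$ denoting relative entropy, define
\[
J_k=\KL(\nu_k\,|\,\eta_k),\qquad J=\max_{0\le k\le L}J_k .
\]
We measure the error by the excess mean squared residual per component,
\[
\mathcal E=\frac1q\Big(\frac1N\sum_{j=1}^N|y-x_{L,j}|^2-\int|y-x|^2\,\eta_L(dx)\Big).
\]

\begin{theorem}\label{thm:main}
Assume $H=I$, \eqref{eq:res} and (A1)--(A3).
\begin{itemize}
\item[(a)] If $\rho>\limsup J/q$, then $\mathcal E\to0$ in probability. If in addition $\hat P_k=P_k$, then $\eta^N_Lh-\eta_Lh\to0$ in probability for every sequence of functions with $|h|\le1$.
\item[(b)] If $\rho<\liminf J/q$, then there is $c>0$ such that $\mathrm P(\mathcal E\ge c)\to1$.
\item[(c)] There is $C_0$, depending only on $b$ and $\rho$, such that with probability tending to one, $\ESS_k\ge N\exp(-C_0q\delta_k)$ for all $k$.
\end{itemize}
\end{theorem}

The main assertion is (b). It concerns the final ensemble, and not only its ancestors or the normalizing constant. It includes $\rho=0$, and hence all polynomial ensemble sizes.

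The term $J_0$ depends only on the product $T_1\cdots T_L$, and $J=J_0$ for $L=1$. Theorem~\ref{thm:reduce} therefore has the following consequence, for Gaussian and non-Gaussian forecasts alike.

\begin{corollary}
Let $H=I$, and let $P_k$ follow the Kalman recursion started at $pI$, $p>0$. For every schedule, the single update with parameter $\gamma^*$ has the same limit $\eta_L$, and its threshold $J$ is no larger.
\end{corollary}

\section{Example: a Gaussian forecast}\label{sec:gauss}
\subsection{Description of the model}
Let $H=I$, $\pi^p=\N(0,pI)$ with fixed $p>0$, and $\sum_iy_i^4=O(q)$. Let $P_k$ follow the Kalman recursion. Then $\eta_L=\pi^u$ for every schedule, so $\mathcal E$ is an error relative to the true posterior. Put
\[
\theta=\int_{[0,1]\setminus\mathcal K}\frac{p\,dt}{(1+pt)^2}.
\]
Integrating formula \eqref{eq:compose} of the appendix gives
\[
T_1\cdots T_L1(x)\propto\exp\Big(-\frac{\theta\,|x-y|^2}{2p(1-\theta)}\Big).
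\]
Hence $\nu_0=\N(\theta y,p(1-\theta)I)$ and
\begin{equation}\label{eq:J0}
J\ge J_0=\frac q2\big(-\theta-\log(1-\theta)\big)+\frac{\theta^2|y|^2}{2p}.
\end{equation}

\subsection{A fixed Kalman share}
Fix $\gamma\in(0,1)$. The integrand in $\theta$ is decreasing. So $\theta$ is smallest for the single update, where it equals
\[
\theta_1=\frac{(1-\gamma)p}{(1+p)(1+\gamma p)} .
\]
For equal steps, $\gamma_k=\gamma/L$ and $\delta_k=(1-\gamma)/L$, we have $\theta>\theta_1$ if $L\ge2$, and $\theta\to(1+\gamma p)\theta_1$ as $L\to\infty$. Since $J_0/\theta^2$ increases with $\theta$, we obtain the following.

\begin{corollary}
In this model, let $J^{(1)}$ be the threshold of the single update with share $\gamma\in(0,1)$. Every schedule with total share $\gamma$ has $J\ge J^{(1)}$. For $L\ge2$ equal steps, $J-J^{(1)}\ge cq$ with $c=c(p,\gamma)>0$. If moreover $L\to\infty$, then $\liminf J/J^{(1)}\ge(1+\gamma p)^2$.
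\end{corollary}

By Theorem~\ref{thm:main}, there is thus a range of exponential ensemble sizes for which the single update succeeds and the iterated one fails. The first Gaussian example of \citet[Section~5]{frei13} has $p=4$ and $y=0$ after scaling. With $\gamma=1/2$ we find $J^{(1)}\approx0.0049q$, whereas many equal steps give $J\ge0.055q$. On the exponential scale, iterating raises the required ensemble size to more than its eleventh power.

\subsection{A vanishing Kalman share}
If $\gamma\to0$, then $\theta\to p/(1+p)$, and \eqref{eq:J0} gives $J_0=\KL(\pi^u|\pi^p)+o(q)$. This is the threshold of the plain particle filter. Parts (b) and (c) of Theorem~\ref{thm:main} now answer the conjecture.

\begin{corollary}
In this model, assume \eqref{eq:res}, (A3), $\gamma\to0$ and $\rho<\liminf\KL(\pi^u|\pi^p)/q$. Let the $\hat P_k$ be arbitrary estimates with $\|\hat P_k\|\le b$. Then $\mathrm P(\mathcal E\ge c)\to1$ for some $c>0$. Nevertheless, for each $\tau<1$ there is $C$ such that $\lceil Cq\rceil$ equal steps give $\min_k\ESS_k\ge\tau N$ with probability tending to one.
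\end{corollary}

\section{Outlook}\label{sec:outlook}
\citet{frei13} suggest recomputing the covariance from the Gaussian mixture after each step. We have not proved that these estimates satisfy (A2). For them, Theorem~\ref{thm:main} gives an alternative below the threshold: either (A2) fails, or the final ensemble is wrong. For non-Gaussian forecasts, recomputed covariances also leave the Kalman recursion. Theorem~\ref{thm:reduce} then does not apply, and iteration might reduce the bias.

Our proof for $\rho=0$ does not use the negative correlations in \eqref{eq:res}, so it covers systematic resampling. The proof for $\rho>0$ uses only unbiasedness and the variance bound \eqref{eq:var} below, so it covers multinomial resampling. We do not treat schedules chosen from the ensemble. Nor do we treat localized resampling, which can exploit independent components and is not subject to our lower bound.

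\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:reduce}}
Use the coordinates $z=Hx-y$ and $v=x-PH^\top S^{-1}Hx$. Since $P_kH^\top=PH^\top(I+t_{k-1}S)^{-1}$, all moves lie in the range of $PH^\top$ and leave $v$ unchanged. The kernels factorize over the components of $z$, so we consider one component, with eigenvalue $s$.

Put $p_t=s/(1+st)$ and $g_t(z)=\exp\{-z^2/(2p_t)\}=g_0(z)e^{-tz^2/2}$. A Kalman step from $t$ to $t'=t+\gamma_k$ maps $z$ to
\[
\tilde z\sim\N(zp_{t'}/p_t,\ \gamma_kp_{t'}^2).
\]
If $z\sim\N(0,p_t)$, then $\mathrm{Var}(\tilde z)=\mathrm{Cov}(z,\tilde z)=p_{t'}$. Thus $z-\tilde z$ is independent of $\tilde z$ and has variance $p_t-p_{t'}$. With $\varphi_\Delta$ the $\N(0,\Delta)$ density, the kernel of the step is therefore a constant multiple of
\[
g_t(z)^{-1}\varphi_{p_t-p_{t'}}(z-\tilde z)\,g_{t'}(\tilde z)\,d\tilde z .
\]
The following particle step multiplies by $(g_{t'+\delta_k}/g_{t'})(\tilde z)$. On composing the steps, all intermediate factors $g$ cancel, and
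\begin{equation}\label{eq:compose}
T_1\cdots T_L(z,d\tilde z)=\mathrm{const}\cdot g_0(z)^{-1}\varphi_\Delta(z-\tilde z)\,g_1(\tilde z)\,d\tilde z,\qquad \Delta=\int_{\mathcal K}p_t^2\,dt .
\end{equation}
For $\Delta=0$ we read $\varphi_\Delta$ as a point mass. A single update with share $\gamma^*$ has $\Delta=s^2\gamma^*/(1+s\gamma^*)$, which gives \eqref{eq:gstar}.

Unbiasedness of the resampling shows that the conditional expectation of $Z^N_k\eta^N_kh$ given the past is $Z^N_{k-1}\eta^N_{k-1}T_kh$. Iterating gives \eqref{eq:RB}. The last claim holds because the integrand in \eqref{eq:gstar} is strictly decreasing. \qed

\subsection*{Proof of Theorem~\ref{thm:deny}}
We use the theorem of \citet{deny60}: if $\sigma$ is a finite positive measure on $\R^r$ whose support generates $\R^r$ as a closed group, then every positive Radon measure $m$ with $m*\sigma=m$ has a density of the form $\int e^{\lambda^\top z}\chi(d\lambda)$, with $\chi$ a positive measure.

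Let $g_0$ and $\varphi_\Delta$ now denote products over the components. All $\Delta_i$ are positive since $\gamma>0$. Put $m_v(dz)=\pi^p(dz\,|\,v)/g_0(z)$. By \eqref{eq:compose}, $\eta_L=\pi^u$ holds if and only if there is $c>0$ such that $m_v*\varphi_\Delta=c\,m_v$ for almost all $v$.

In that case Deny's theorem shows that $\pi^p(dz\,|\,v)$ is a location mixture of Gaussians with covariance $S$. The total covariance of $z$ is also $S$. Hence the mixing distribution is a point mass which does not depend on $v$. Conversely, if $z$ is Gaussian and independent of $v$, then $m_v$ has an exponential density which does not depend on $v$, and this solves the equation. \qed

\subsection*{Proof of Lemma~\ref{lem:weights}}
From now on $H=I$ and $z=x-y$. Then
\[
\hat T_k(z,d\tilde z)=\N(\hat A_kz,\hat\Sigma_k)(d\tilde z)\,e^{-\delta_k|\tilde z|^2/2},
\]
where $\hat A_k=(I+\gamma_k\hat P_k)^{-1}$ and $\hat\Sigma_k=\gamma_k\hat P_k^2\hat A_k^2\le b^2\gamma_kI$. In particular,
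\begin{equation}\label{eq:G}
\hat T_k1(z)\propto e^{-\delta_kz^\top Gz/2},\qquad G=\hat A_k(I+\delta_k\hat\Sigma_k)^{-1}\hat A_k,\qquad e^{-3b^2\gamma_k}I\le G\le I .
\end{equation}
The normalized kernel satisfies $\E|\tilde z|^2\le|z|^2+b^2\gamma_kq$.

For $s\in\R^N$ with ordered entries $s_{(1)}\le\dots\le s_{(N)}$, put
\[
V(s)=\sum_js_{(j)}\log\frac{j+1}{j}.
\]
The coefficients decrease and sum to $\log(N+1)$. Thus $V$ is a minimum of linear forms over permutations, and it is concave, increasing and positively homogeneous. If $n_s(u)=\#\{j:s_j\le u\}$, then
\begin{equation}\label{eq:V}
V(s)-V(s')=\int\log\frac{1+n_{s'}(u)}{1+n_s(u)}\,du .
\end{equation}

Consider step $k$ conditionally on the past. Let $s_j=z_{k-1,j}^\top Gz_{k-1,j}$, and let $s'$ list these values after resampling. If $\delta_k=0$, resampling does nothing, and we put $w_k=0$. Otherwise write $N\alpha_{k,j}=e^{\delta_k(\bar s-s_j)/2}$ and $w_k=\bar s-s_{(1)}\ge0$. By balance, a particle with $s_j\le\bar s$ has at least one copy, and one with $s_j\ge\bar s$ has at most one. So the integrand in \eqref{eq:V} is nonnegative.

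For $u\in[s_{(1)},\bar s]$ put $\xi=e^{\delta_k(\bar s-u)/2}$. We claim that the integrand has expectation at least $(\log\xi)/3$. If $\xi\ge2$, the ratio in \eqref{eq:V} is at least $(1+\lfloor\xi\rfloor)/2\ge\xi^{1/3}$. If $\xi<2$, let $f$ be the fraction of the $n_s(u)$ particles which have at least two copies. Then $\E f\ge\xi-1\ge\log\xi$, and the integrand is at least $\log(1+f/2)\ge f/3$. This proves the claim. Integrating over $u$, we find that resampling lowers $V$ by at least $\delta_kw_k^2/12$ in expectation.

Let $V_k=V((|z_{k,j}|^2)_j)\ge0$. By Jensen's inequality and \eqref{eq:G},
\[
\E V_k\le e^{3b^2\gamma_k}\big(\E V_{k-1}-\delta_k\E w_k^2/12\big)+b^2\gamma_kq\log(N+1),
\]
and $\E V_0\le\pi^p|z|^2\log(N+1)$. Multiplying by $\exp(-3b^2\sum_{i\le k}\gamma_i)$ and summing gives
\[
\sum_k\delta_k\E w_k^2\le12e^{3b^2}(\pi^p|z|^2+b^2q)\log(N+1).
\]
As $\Xi=\sum_k\delta_kw_k/2$, the Cauchy--Schwarz inequality completes the proof. \qed

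\subsection*{Preparations for Theorem~\ref{thm:main}}
Constants $C$ depend only on $b$ and $\rho$, and ``whp'' means with probability tending to one. Choose $\epsilon_q\to0$ such that the sum in (A2) is whp at most $\epsilon_q$. Replace $\hat P_k$ by $P_k$ from the first step at which this bound or $\|\hat P_k\|\le b$ would fail. Whp the run is unchanged, so we may assume that both bounds hold surely.

A \emph{lineage} at step $k$ is a particle together with its ancestors, $(z_0,\dots,z_k)$. Let $\Gamma^N_k(f)$ be $Z^N_k$ times the average of $f$ over the $N$ lineages. Let $\Gamma_k$ be the path measure $\pi^p(dz_0)\prod_{i\le k}T_i(z_{i-1},dz_i)$. Write $\mathcal F_{k-1}$ for the information before the $k$th resampling; it determines $\hat T_k$ and $Z_k^N$. For $f\ge0$ determined by $\mathcal F_{k-1}$, \eqref{eq:res} gives
\begin{align}
\E[\Gamma^N_k(f)\,|\,\mathcal F_{k-1}]&=\Gamma^N_{k-1}(\hat T_kf),\label{eq:mean}\\
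\mathrm{Var}\Big(\sum f\,\Big|\,\mathcal F_{k-1}\Big)&\le\E\Big[\sum f^2\,\Big|\,\mathcal F_{k-1}\Big],\label{eq:var}
\end{align}
where the sums are over the lineages at step $k$. For \eqref{eq:var}, condition first on $(N_j)$, and then use $\mathrm{Var}\,N_j\le N\alpha_{k,j}$ and the negative correlations. The analogous statements for $k=0$ hold by independence.

\begin{lemma}\label{lem:apriori}
There is $C_0=C_0(b,\rho)$ such that whp $|z_{k,j}|^2\le C_0q$ and $Z^N_k\ge e^{-C_0q}$ for all $k$ and $j$.
\end{lemma}
\begin{proof}
Let $1/\lambda_k=b+b^2\sum_{i\le k}\gamma_i$. A Gaussian integral gives
\[
\hat T_ke^{\lambda_k|\cdot|^2/2}(z)\le(\lambda_{k-1}/\lambda_k)^{q/2}e^{\lambda_{k-1}|z|^2/2}.
\]
So $\lambda_k^{q/2}\Gamma^N_k(e^{\lambda_k|z_k|^2/2})$ is a nonnegative supermartingale, with initial mean at most $e^{bq}$. Whp it never exceeds $e^{(b+1)q}$. Then $m_k=\max_j|z_{k,j}|^2$ satisfies $m_k\le C(q-\log Z^N_k)$. By Jensen's inequality,
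\begin{equation}\label{eq:jensen}
-\log\hat T_k1(z)\le\delta_k(|z|^2+b^2q)/2,
\end{equation}
and the same holds for $T_k$. Hence $m_k\le C(q+\sum_{i\le k}\delta_im_{i-1})$. Gronwall's inequality bounds $m_k$, and \eqref{eq:jensen} then bounds $Z^N_k$.
\end{proof}

Let $\mathcal A_k\in\mathcal F_{k-1}$ be the event that $m_i\le C_0q$ for all $i<k$.

For $\kappa\in\R^q$ put $e_\kappa(z)=\exp(-\frac12\sum_i\kappa_iz_i^2)$. Let $A$ and $\Sigma$ be the diagonal matrices which belong to $P_k$; operations on them and on $\kappa$ are componentwise. Then
\[
T_ke_\kappa=\mathrm{const}\cdot e_{\Phi_k(\kappa)},\qquad \Phi_k(\kappa)=\frac{A^2(\kappa+\delta_k)}{1+\Sigma(\kappa+\delta_k)} .
\]
On the interval $\mathcal I=[-1/(2b^2),2]$, each component of $\Phi_k$ is increasing and has Lipschitz constant at most $e^{2\gamma_k}$. For $\kappa\in\mathcal I^q$ we also have
\begin{equation}\label{eq:pert}
|\log\hat T_ke_\kappa(z)-\log T_ke_\kappa(z)|\le C\gamma_k\|\hat P_k-P_k\|(q+|z|^2).
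\end{equation}
Indeed, with $\Theta=\mathrm{diag}(\kappa)+\delta_kI$,
\[
-2\log\hat T_ke_\kappa(z)=\log\det(I+\hat\Sigma_k\Theta)+z^\top\hat A_k\Theta(I+\hat\Sigma_k\Theta)^{-1}\hat A_kz .
\]
The inverse is uniformly bounded, because $I+\Sigma^{1/2}\Theta\Sigma^{1/2}\ge I/2$ for every matrix $0\le\Sigma\le b^2I$. Both $\hat A_k$ and $\hat\Sigma_k$ are $C\gamma_k$-Lipschitz in $\hat P_k$, and \eqref{eq:pert} follows. On $\mathcal A_k$, the errors \eqref{eq:pert} up to step $k$ add up to $o(q)$, uniformly.

A \emph{tilt} with horizon $n\le L$ is a sequence of vectors $\kappa_0,\dots,\kappa_n$ with
\[
\kappa_n=0,\qquad 0\le\kappa_{k-1}\le\Phi_k(\kappa_k).
\]
It is \emph{maximal} if $\kappa_{k-1}=\Phi_k(\kappa_k)$ for all $k$. Since $\Phi_k(\kappa)\le\kappa+\delta_k$ for $\kappa\ge0$, every tilt satisfies, componentwise,
\begin{equation}\label{eq:tv}
\kappa_k\le\sum_{i>k}\delta_i,\qquad\sum_k\{\Phi_k(\kappa_k)-\kappa_{k-1}\}\le1 .
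\end{equation}
To a tilt we attach
\[
D_k=\frac{e_{\kappa_0}(z_0)}{\pi^pe_{\kappa_0}}\prod_{i=1}^k\frac{e_{\kappa_i}(z_i)}{T_ie_{\kappa_i}(z_{i-1})},\qquad Q=D_n\Gamma_n,\qquad U_k=\E_Q\log D_k .
\]
Then $Q$ is the law of a Markov chain with independent components, and its marginal up to step $k$ is $D_k\Gamma_k$. Its $k$th transition is
\begin{equation}\label{eq:trans}
\N\Big(\frac{Az}{1+\Sigma(\kappa_k+\delta_k)},\ \frac{\Sigma}{1+\Sigma(\kappa_k+\delta_k)}\Big).
\end{equation}
If primes refer to a second tilt, nonnegativity of relative entropy gives
\begin{equation}\label{eq:gibbs}
\E_{Q'}\log D_k\le U'_k .
\end{equation}
We write $\hat D_k$ for $D_k$ with $\hat T_i$ in place of $T_i$. On $\mathcal A_k$, we have $\hat D_k=e^{o(q)}D_k$ on all lineages.

\begin{lemma}\label{lem:moment}
There is $\lambda_0=\lambda_0(b)\in(0,1)$ such that, uniformly over tilts, $k\le n$, $|\lambda|\le\lambda_0$ and $X\in\{\log D_k,|z_k|^2\}$,
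\[
\E\big[\Gamma^N_k(D_ke^{\lambda(X-\E_QX)});\mathcal A_k\big]\le\exp\{C\lambda^2q+o(q)\}.
\]
\end{lemma}
\begin{proof}
Up to a constant, $X=\sum_{i\le q}X_i$ with $X_i=-\frac12\sum_{l\le k}\beta_{l,i}z_{l,i}^2$, where the second index now denotes the component. By \eqref{eq:tv}, $\sum_l|\beta_{l,i}|\le2$.

Integrate $D_ke^{\lambda X}$ backwards against $T_k,T_{k-1},\dots$. The function to which $T_l$ is applied is proportional to $e_{\tilde\kappa_l}(z_l)$, where $\tilde\kappa_k=\kappa_k+\lambda\beta_k$ and
\[
\tilde\kappa_{l-1}-\kappa_{l-1}=\Phi_l(\tilde\kappa_l)-\Phi_l(\kappa_l)+\lambda\beta_{l-1}.
\]
For small $\lambda_0$, backward induction gives $|\tilde\kappa_l-\kappa_l|\le2e^2|\lambda|$ and $\tilde\kappa_l\in\mathcal I^q$. By \eqref{eq:mean}, the partial integrals evaluated under $1_{\mathcal A_l}\Gamma^N_l$ form a supermartingale after discounting by the predictable errors \eqref{eq:pert}. So the left side is at most $e^{o(q)}\E_Qe^{\lambda(X-\E_QX)}$.

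By \eqref{eq:trans}, $z_{l,i}$ is a multiple of $z_{0,i}$ with factor in $[0,1]$, plus an independent centred Gaussian of variance at most $b^2$. Also $z_{0,i}^2$ is stochastically smaller under $Q$ than under $\pi^p$. Thus $\E_Q\exp\{z_{l,i}^2/(8b^2)\}\le e^{a_i}$, and by convexity $\E_Q\exp\{|X_i|/(8b^2)\}\le e^{a_i}$.

Let $|\lambda|\le1/(16b^2)$. Jensen's inequality gives $\E_Qe^{\lambda X_i}\ge e^{-a_i/2}$. Under the law proportional to $e^{\lambda X_i}Q$, the expectation of $\exp\{|X_i|/(16b^2)\}$ is therefore at most $e^{3a_i/2}$, and the variance of $X_i$ is at most $Ca_i^2$. This variance is the second derivative of $\log\E_Qe^{\lambda X_i}$. Summing over the independent components and using (A1) proves the lemma.
\end{proof}

Fix $0<\eps\le\lambda_0^2$. By Markov's inequality, for each tilt, outside an event of probability $e^{-\eps^2q+o(q)}$ we have on $\mathcal A_k$
\begin{equation}\label{eq:good}
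\Gamma^N_k(D_ke^{\lambda(X-\E_QX)})\le e^{(C\lambda^2+\eps^2)q}
\end{equation}
for all $k\le n$, both choices of $X$, and $\lambda\in\{0,\eps,\pm\sqrt\eps\}$. Taking $\lambda=\pm\sqrt\eps$ and applying Jensen's inequality to $\eta^N_n$, we then have the implication
\begin{equation}\label{eq:typ}
Z^N_nD_n\ge e^{-C\eps q}\text{ on all lineages}\quad\Longrightarrow\quad\big|\eta^N_n|z|^2-\E_Q|z_n|^2\big|\le C\sqrt\eps\,q .
\end{equation}

\begin{lemma}\label{lem:survive}
Fix a tilt and numbers $\zeta_k$ with $U_k+\zeta_k\le\log N-\eps q$ for $k\le n$. For large $q$, the following holds outside an event of probability $e^{-cq}$, where $c=c(\eps,b,\rho)>0$. If $\mathcal A_n$ occurs and $\log Z^N_k\le\zeta_k$ for all $k\le n$, then $\Gamma^N_n(D_n)\ge e^{-\eps^2q}$.
\end{lemma}
\begin{proof}
By \eqref{eq:mean}, $W_k=\Gamma^N_k(\hat D_k)$ is a martingale, with $W_{-1}=1$. It is the sum over lineages of $Y=Z^N_k\hat D_k/N$. Let $\mathcal B_k=\mathcal A_k\cap\{\log Z^N_k\le\zeta_k\}\in\mathcal F_{k-1}$. By Lemma~\ref{lem:moment}, for a sufficiently small fixed $\lambda>0$,
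\[
\omega_k:=\E\Big[\sum Y^{1+\lambda};\mathcal B_k\Big]\le\exp\{\lambda(U_k+\zeta_k-\log N)+C\lambda^2q+o(q)\}\le e^{-\lambda\eps q/2}.
\]
Apply \eqref{eq:var} to $Y1_{Y\le1}$, and bound $Y1_{Y>1}$ in mean. This gives
\[
\E[|W_k-W_{k-1}|;\mathcal B_k]\le\omega_k^{1/2}+2\omega_k .
\]
Since $\log L=o(q)$, the mean of $|W_n-1|$ on $\bigcap_k\mathcal B_k$ is exponentially small. On that event $\Gamma_n^N(D_n)=e^{o(q)}W_n$, and the claim follows.
\end{proof}

The next lemma describes the ensemble on both sides of the threshold.

\begin{lemma}\label{lem:dual}
Let $\rho>0$. There is $B=B(b,\rho)$ such that for every sufficiently small $\eps>0$ the following holds whp. For each $n\le L$ there are a random tilt with horizon $n$ and numbers $\mu_0,\dots,\mu_n\ge0$ with sum at most $B$ such that
\begin{itemize}
\item[(i)] $U_k+\log Z^N_k\le\log N$ for all $k\le n$;
\item[(ii)] for every other tilt with horizon $n$,
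\[
-\log Z^N_n\le U'_n+\sum_k\mu_k(U'_k+\log Z^N_k-\log N)+C\eps q;
\]
\item[(iii)] $\big|\eta^N_n|z|^2-\E_Q|z_n|^2\big|\le C\sqrt\eps\,q$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{A family of tilts.} For $\mu\in[0,\infty)^{n+1}$ put $\Lambda_k=1+\sum_{i\ge k}\mu_i$, and define a tilt by
\[
\kappa_n=0,\qquad\kappa_{k-1}=(\Lambda_k/\Lambda_{k-1})\Phi_k(\kappa_k).
\]
With $D_{-1}=1$, we have
\[
\log D_n+\sum_k\mu_k\log D_k=\sum_k\Lambda_k\log(D_k/D_{k-1}).
\]
The quadratic terms on the right telescope to zero, so this expression is the same for all paths. Given numbers $\zeta_k$, put $u_k=\log D_k+\zeta_k-\log N+\eps q$. Then
\begin{equation}\label{eq:F}
F(\mu)=\log D_n+\sum_k\mu_ku_k
\end{equation}
does not depend on the path either. Taking expectations and using \eqref{eq:gibbs}, we get
\begin{equation}\label{eq:weak}
F(\mu)\le U'_n+\sum_k\mu_k(U'_k+\zeta_k-\log N+\eps q)
\end{equation}
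for every tilt with horizon $n$, with equality for the tilt of $\mu$. Since $U_k$ is continuous in $\mu$, this implies
\[
\partial F/\partial\mu_k=U_k+\zeta_k-\log N+\eps q .
\]
Also $F(0)=-\log Z_n\ge0$.

\emph{The union bound.} A profile is a nonincreasing sequence $(\zeta_k)_{k\le L}$ of multiples of $\eps q$ in $[-C_0q,0]$. There are at most $(L+2)^{C_0/\eps+1}=e^{o(q)}$ profiles. For each profile and each $n$, fix a maximizer of $F$ on $\{\mu\ge0,\ \sum_k\mu_k\le B\}$, with $B$ chosen below. Whp the conclusions of Lemma~\ref{lem:apriori} and \eqref{eq:good} hold for all these nonrandom tilts, as does the conclusion of Lemma~\ref{lem:survive} whenever its hypothesis is satisfied.

We work on this event. Since $Z^N_k$ is nonincreasing, there is a profile with $\log Z^N_k\le\zeta_k\le\log Z^N_k+\eps q$. Let $\mu$ be its maximizer.

\emph{The multipliers are bounded.} By \eqref{eq:good} with $\lambda=0$, the average of $Z^N_kD_k$ over the lineages is at most $e^{\eps q}$. Thus $u_k\le3\eps q$ on every lineage. Moreover, for each $l\le n$ some lineage at step $l$ has $Z^N_lD_l\le e^{\eps q}$, and hence
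\[
u_l\le3\eps q-\log N,\qquad\log D_l\le(C_0+\eps)q .
\]
Continue this lineage to step $n$ by an auxiliary chain with kernels $T_k/T_k1$. Along this chain $\E|z_k|^2\le(C_0+b^2)q$. By Jensen's inequality and \eqref{eq:jensen},
\[
\E\log(D_k/D_{k-1})\le-\E\log T_k1(z_{k-1})\le C_1\delta_kq\qquad(k>l),
\]
where $C_1=C_0+b^2$. Take the expectation of \eqref{eq:F} along this path. As $\zeta_k$ is nonincreasing and $F(\mu)\ge F(0)\ge0$, we obtain
\[
(\Lambda_l-1)\log N\le\{C_0+C_1+(3B+1)\eps\}q+C_1q\sum_{k>l}\delta_k(\Lambda_k-1).
\]
Let $\eps\le1/(3B+1)$, and let $q$ be so large that $\log N\ge\rho q/2$. Gronwall's inequality, applied backwards in $l$, gives
\[
\sum_k\mu_k=\Lambda_0-1\le\frac2\rho(C_0+C_1+1)e^{2C_1/\rho}.
\]
We choose $B$ larger than the right side.

\emph{Conclusion.} The constraint on $\sum_k\mu_k$ is now inactive. Therefore $\partial F/\partial\mu_k\le0$ for all $k$, with equality if $\mu_k>0$. This gives (i), the hypothesis of Lemma~\ref{lem:survive}, and $F(\mu)=U_n$. By H\"older's inequality, Lemma~\ref{lem:survive} and \eqref{eq:good},
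\[
(Z^N_n)^\eps\ge\frac{\Gamma^N_n(D_n)^{1+\eps}}{\Gamma^N_n(D_n^{1+\eps})}\ge\exp(-\eps U_n-C\eps^2q).
\]
Thus $-\log Z^N_n\le F(\mu)+C\eps q$, and (ii) follows from \eqref{eq:weak}. By \eqref{eq:F}, every lineage at step $n$ has $\log D_n\ge F(\mu)-3B\eps q$, and so $Z^N_nD_n\ge e^{-C\eps q}$. Now \eqref{eq:typ} gives (iii).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Part (c) follows from \eqref{eq:G}, Lemma~\ref{lem:apriori} and $\ESS_k\ge1/\max_j\alpha_{k,j}$.

For the other parts, let stars refer to the maximal tilt with horizon $L$. It has $D^*_k=T_{k+1}\cdots T_L1(z_k)/Z_L$, which is proportional to $e_{\kappa^*_k}(z_k)$. Under $Q^*$ we have $z_k\sim\nu_k$, and $U^*_k=J_k-\log Z_k$.

Since $\Phi_k$ is increasing, every tilt satisfies $\kappa_k\le\kappa^*_k$. The measure $\eta_k$ is a product. In each component, the relative entropy of $e_\kappa\eta_k/\eta_ke_\kappa$ with respect to $\eta_k$ increases with $\kappa\ge0$. Hence the maximal tilt with horizon $n$ satisfies
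\begin{equation}\label{eq:maxn}
U_k\le J_k-\log Z_k\quad(k\le n),\qquad U_n=-\log Z_n .
\end{equation}

\emph{Part (a).} Choose $\eps$ so small that $J\le\log N-2\eps q$ for large $q$. The maximal tilt with horizon $k$ has $D_k=1/Z_k$. So \eqref{eq:good} shows that whp $\log Z^N_k\le\zeta_k:=\log Z_k+\eps q$ for all $k$. Lemma~\ref{lem:survive} applies to $\kappa^*$, and gives whp
\[
Z^N_LD^*_L=Z^N_L/Z_L\ge e^{-\eps^2q}.
\]
By \eqref{eq:typ}, $|\mathcal E|\le C\sqrt\eps$ whp, and $\eps$ is arbitrarily small.

Now let $\hat P_k=P_k$ and $0\le h\le1$. The summands of the martingale $\Gamma^N_k(T_{k+1}\cdots T_Lh)/Z_L$ are nonnegative and bounded by those of $\Gamma^N_k(D_k^*)$. The increment bound in the proof of Lemma~\ref{lem:survive} therefore holds for it too. Thus $(Z^N_L/Z_L)\eta^N_Lh-\eta_Lh\to0$ in probability. Combining this with the case $h=1$ proves the second claim.

\emph{Comparison of second moments.} For a tilt, let $\sigma_k$ be the vector of second moments of the components of $z_k$ under $Q$. By \eqref{eq:trans}, $\sigma_k$ decreases componentwise when $\kappa_0,\dots,\kappa_k$ increase. More precisely, $\sigma_0\ge\sigma^*_0$ and
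\[
\sigma_k-\sigma^*_k\ge e^{-4b^2\gamma_k}(\sigma_{k-1}-\sigma^*_{k-1})\ge0 .
\]
For a tilt with horizon $L$, put $g=\E_Q|z_L|^2-\eta_L|z|^2\ge0$. Since $\kappa_k^*\le1$, we get
\begin{equation}\label{eq:gap}
\tfrac12(\kappa^*_k)^\top(\sigma_k-\sigma^*_k)\le Cg\qquad(k\le L).
\end{equation}

\emph{Part (b) for $\rho>0$.} Take the tilt of Lemma~\ref{lem:dual} with horizon $L$. By \eqref{eq:gibbs} and \eqref{eq:gap},
\[
U^*_k-U_k\le\E_{Q^*}\log D^*_k-\E_Q\log D^*_k\le Cg .
\]
Put $d_k=\log(Z_k/Z^N_k)$. Then (i) gives
\begin{equation}\label{eq:viol}
J_k-d_k-\log N\le Cg\qquad(k\le L).
\end{equation}
Next, for each $n$, apply (ii) with the maximal tilt of horizon $n$ as the second tilt. By \eqref{eq:maxn} and \eqref{eq:viol},
\[
d_n\le\sum_k\mu_k(J_k-d_k-\log N)+C\eps q\le BCg+C\eps q .
\]
Inserting this into \eqref{eq:viol} yields $J-\log N\le C(B+1)g+C\eps q$. By assumption, the left side is eventually at least a fixed positive multiple of $q$. By (iii), $q\mathcal E\ge g-C\sqrt\eps\,q$. The constants do not depend on $\eps$, so a sufficiently small $\eps$ proves (b).

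\emph{Part (b) for $\rho=0$.} Take the tilt $\kappa\equiv0$ with horizon $L$. On each lineage, $Z^N_L\hat D_L$ is the reciprocal of the product of the values $N\alpha_{k,j}$ of its ancestors. It is thus at least $e^{-\Xi}$. By Lemma~\ref{lem:weights} and (A1), $\Xi/q\to0$ in probability. Hence \eqref{eq:typ} gives $\mathcal E-g/q\to0$ in probability.

It remains to bound $g$ from below. The measure $\eta_k$ is the law of $z_k$ under the maximal tilt with horizon $k$. Its vector of second moments is therefore at most the vector $\sigma_k$ of the zero tilt. Consequently, by \eqref{eq:gap},
\[
J_k\le\KL(\nu_k|\eta_k)+\KL(\eta_k|\nu_k)\le\tfrac12(\kappa^*_k)^\top(\sigma_k-\sigma^*_k)\le Cg .
\]
So $g\ge J/C$, and $\liminf J/q>0$ completes the proof. \qed

\end{document}
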